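\documentclass[aps,prl,reprint,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Id}{\mathrm I}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\sd}{\mathsf d}
\newcommand{\dos}{\mathfrak n}
\newcommand{\dettwo}{{\det}_2}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\title{Extremal Lyapunov Spectra of Random Neural Networks at Fixed
Effective Gain:\\Sharp Bounds and Optimality of Periodic Pulses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang and Dai showed numerically that replaying the gain histories of a
random neural network at a different speed changes its Lyapunov spectrum.
We determine the largest instability that temporal structure can produce.
For quenched Gaussian connectivity of strength $g$ and gains in $[0,1]$
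with mean $\bar d$, we find the exact large-size supremum, at fixed
$g\bar d$, of the Lyapunov sum above each threshold $\mu>-1$. The upper
bound holds for all gain histories at once, including those generated by
the network. It is approached, as $g\to\infty$, by short periodic pulses
with independent phases, whose limiting spectrum we obtain explicitly.
Among independent, identically distributed stationary histories, every
optimizing sequence converges to this pulse train. For such histories we
also prove that the variance of the exponents is at most $(g\bar d)^2/2$,
with sharp constant. The bounds come from comparing the whole spectrum
with the density of states of a single-neuron Schr\"odinger operator.
The long-time limit precedes the large-size limit, and no mean-field
closure is assumed.
\end{abstract}
\maketitle

\paragraph{Introduction.}
In the random rate network of Sompolinsky, Crisanti, and Sommers
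\cite{SCS}, perturbations evolve under one fixed connectivity matrix and
a time-dependent gain at each neuron. The full Lyapunov spectrum was
computed numerically in Ref.~\cite{Engelken}. Clark \cite{Clark} and Wang
and Dai \cite{WangDai} recently derived self-consistent equations for it,
assuming an exchange of limits. Wang and Dai also replayed prescribed
gain histories at several speeds. This preserves the one-time law of the
Jacobian and the total contraction, yet faster replay reduced the number
of unstable directions. Their experiment raises an extremal question: how
much instability can temporal structure create, and which structure
creates the most?

The difficulty is that the bulk of the spectrum depends on the whole law
of a gain path, through a nonlinear operator equation. The optimization
is therefore over all stochastic processes. A candidate optimizer must
also be evaluated with time sent to infinity first, which requires
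control of small singular values.

We solve this problem at fixed effective gain, the product of the
coupling and the mean gain. We first bound the spectrum by that of a
Schr\"odinger operator whose potential is the gain path of one neuron.
We then compute the spectrum produced by short periodic pulses. A linear
programming argument shows that, at the best period, these pulses meet
the bound, and its equality case forces periodicity. The same comparison
gives sharp bounds on spectral moments.

Ferraro \emph{et al.}\ \cite{Ferraro} found that faster variation is
stabilizing when the couplings themselves fluctuate. Our example shows
that for gains the dependence on speed need not be monotone. Ruelle and
Lieb \cite{Ruelle,Lieb} bounded Lyapunov sums of fluids by Schr\"odinger
operators in space; ours acts in time. Periodic optimizers of
Lieb--Thirring problems are studied in Ref.~\cite{FGL}, and linear
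programming proofs of optimal order in Ref.~\cite{CohnKumar}. The
idealized pulse train leads to a matrix with different variances above
and below the diagonal, whose free limit has a known Brown measure
\cite{BYZ}. We know of no earlier solution of the optimization over gain
histories.

\paragraph{Model and spectral observables.}
The tangent dynamics is
\begin{equation}
 \dot u=[-\Id+WD(t)]u,\qquad D=\operatorname{diag}(d_1,\ldots,d_N).
\end{equation}
Here $W_{ii}=0$, and $W_{ij}=g\xi_{ij}/\sqrt N$ for $i\neq j$, with
independent real standard normal $\xi_{ij}$. A \emph{history} is any
family of measurable functions $d_i(t)\in[0,1]$. It may depend on $W$, as
the gains $d_i=\operatorname{sech}^2x_i$ of the autonomous network do.
A history is \emph{prescribed} if the $d_i$ are independent copies of one
stationary process $d$, independent of $W$, with $\bar d=\E d(0)>0$.
The effective gain is $\gamma=g\bar d$.

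For the propagator $M_T$ we use the free energy of Ref.~\cite{WangDai},
\begin{equation}
 F_{N,T}(\mu)=\frac1{2NT}\log\det(\Id+e^{-2\mu T}M_T^\dagger M_T),
\end{equation}
and put $F_N=\limsup_{T\to\infty}F_{N,T}$. When the Lyapunov exponents
exist, as they do almost surely for prescribed histories,
\begin{equation}
 F_N(\mu)=\frac1N\sum_i(\lambda_i-\mu)_+.
\end{equation}
Thus $F_N$ determines the spectrum, and $h_+=F_N(0)$ is the sum of the
positive exponents per neuron. For prescribed histories let
$\overline F=\limsup_{N\to\infty}\E F_N$. The mean exponent is $-1$, and
we consider thresholds above it:
\begin{equation}
 \kappa=1+\mu>0.
\end{equation}
``With high probability'' means with probability tending to one as
$N\to\infty$, all other parameters being fixed.

\paragraph{A Schr\"odinger bound for the full spectrum.}
For a bounded potential $U\geq0$, let $R_T[U]$ be the operator on
$L^2[0,T]$ with kernel
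\begin{equation}
 \sqrt{U(t)}\,\frac{e^{-\kappa|t-s|}}{2\kappa}\sqrt{U(s)}.
\end{equation}
By the Birman--Schwinger principle, the number $\mathcal N_T(r)$ of its
eigenvalues above $r>0$ equals the number of eigenvalues below
$-\kappa^2$ of $-\partial_t^2-r^{-1}U\mathbf 1_{[0,T]}$ on the line.
Define
\begin{equation}
 \psi(r)=\begin{cases}\log r-1+1/r,&r>1,\\0,&0\leq r\leq1.\end{cases}
\end{equation}

\begin{theorem}\label{thm:bound}
Fix $g,\kappa>0$ and $\bar d\in(0,1]$. There is a constant $C$ such that,
for each fixed $T>0$, with high probability every history with
$N^{-1}\Tr D(t)\leq\bar d$ on $[0,T]$ satisfies
\begin{equation}
 F_{N,T}(\mu)\leq\frac1{2NT}\sum_i\Tr\psi\big(R_T[g^2\bar d\,d_i]\big)
 +\frac CT. \label{eq:window}
\end{equation}
For prescribed histories of mean $\bar d$,
\begin{equation}
 \overline F(\mu)\leq\frac12\int\psi\,\dd\dos, \label{eq:dosbound}
\end{equation}
where $\dos(r,\infty)=\lim_{T\to\infty}\E\mathcal N_T(r)/T$ is the
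density of states for $U=g^2\bar d\,d$.
\end{theorem}

The classical Schr\"odinger problem for the maximal exponent
\cite{SCS,WangDai} uses the gain autocorrelation and only its ground
state. Here the potential is the random path itself, and the excited
states control the bulk. Appendix~\ref{app:bound} gives the proof.

\paragraph{An exactly solvable pulse train.}
Let $\pi$ be a law on $[0,1]$ with mean $\bar d>0$ and active fraction
$q=\pi((0,1])$. Choose a pulse shape $h:[0,1)\to(0,1]$ whose values are
distributed as $\pi$ conditioned on $(0,1]$. With independent uniform
phases $\phi_i\in[0,1)$ and a period $P$, set
\begin{equation}
 d_i(t)=h(\tau)\quad\text{if }t/P\equiv\phi_i+q\tau\pmod 1
 \label{eq:pulse}
\end{equation}
for some $\tau\in[0,1)$, and $d_i(t)=0$ otherwise. This history is
prescribed and has one-time law $\pi$. The choice $h=1$ gives the on--off
gains of a piecewise linear saturating neuron. Let
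\begin{equation}
 \Phi_p(\kappa)=\frac1{2p}\int_0^{2\pi}\!\frac{\dd\theta}{2\pi}\,
 \psi\!\left(\frac{p\sinh p\kappa}{2\kappa(\cosh p\kappa-\cos\theta)}\right).
 \label{eq:Phi}
\end{equation}

\begin{theorem}\label{thm:pulse}
Fix $\gamma,P,\kappa>0$. Along any sequence of pulse trains with
$q\to0$ and $g=\gamma/\bar d$,
\begin{equation}
 \lim_{q\to0}\limsup_{N\to\infty}
 \E\big|F_N(\mu)-\gamma\Phi_{\gamma P}(\kappa/\gamma)\big|=0.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:pulse}. Replay at speed $a$ replaces
$P$ by $P/a$, so Eq.~\eqref{eq:Phi} describes a whole replay experiment
in the short-pulse limit. The limiting $h_+$ is positive exactly when
$\gamma^2P\coth(P/2)>2$, and it decays like $(\log P)/(2P)$ for large
$P$. For $\gamma<1$, accelerating a sufficiently slow pulse train thus
first multiplies $h_+$ by an arbitrarily large factor and then sends it
to zero.

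\paragraph{The optimal memory.}
Put $\Phi_*(\kappa)=\sup_{p>0}\Phi_p(\kappa)$. Our main result is that
no history improves on the best pulse train.

\begin{theorem}\label{thm:opt}
Fix $g,\kappa,\epsilon>0$ and $\bar d\in(0,1]$, and let
$\gamma=g\bar d$. With high probability, every history with
\[
 \limsup_{T\to\infty}\frac1{NT}\int_0^T\Tr D(t)\,\dd t\leq\bar d
\]
satisfies
\begin{equation}
 F_N(\mu)\leq\gamma\Phi_*(\kappa/\gamma)+\epsilon. \label{eq:opt}
\end{equation}
The supremum defining $\Phi_*$ is attained at some $p=p_*(\kappa)$.
\end{theorem}

By Theorem~\ref{thm:pulse}, $\gamma\Phi_*(\kappa/\gamma)$ is the smallest
function of $(\gamma,\mu)$ for which this statement holds. In particular,
fix a one-time law with small $q$ and vary only the temporal structure.
The largest achievable $\overline F(\mu)$ then tends to
$\gamma\Phi_*(\kappa/\gamma)$ as $q\to0$ at fixed $\gamma$.

The optimum has a parametric form. For $x>0$ and $u>0$ set
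\begin{equation}
 \begin{gathered}
 v=u\tanh x,\qquad A=(1-u)v,\\
 S=(1-u)\coth x+v-1,
 \end{gathered} \label{eq:AS}
\end{equation}
and let $u$ be the unique root in $(0,1/3)$ of
\begin{equation}
 2(1-u)+Sx+\log\frac{u+v}2=0. \label{eq:root}
\end{equation}
Then
\begin{equation}
 \kappa=\sqrt{\frac{xv}2},\quad p_*=\sqrt{\frac{2x}v},\quad
 \Phi_*(\kappa)=\frac A{4\kappa}+\frac{S\kappa}2. \label{eq:param}
\end{equation}
As $\kappa\to0$, this gives $p_*\to3.52$ and $\Phi_*\to0.238$, compared
with $2/(3\pi)\approx0.212$ for constant gain. As $\kappa\to\infty$,
$p_*/\kappa\to9.84$ and $\kappa\Phi_*\to0.0405$, whereas constant gain
gives zero for $\kappa\geq1$. (Decimals are rounded.)

Periodicity is also necessary for optimality.

\begin{theorem}\label{thm:rigid}
Fix $\gamma,\kappa>0$. Suppose that prescribed processes $d^{(k)}$ and
couplings $g_k=\gamma/\bar d_k$ satisfy
$\overline F{}^{(k)}(\mu)\to\gamma\Phi_*(\kappa/\gamma)$. Then, in law as
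random measures with the vague topology,
\begin{equation}
 \frac{d^{(k)}(t)\,\dd t}{\bar d_k}\longrightarrow
 P_*\sum_{j\in\mathbb Z}\delta_{(j+\phi)P_*},
\end{equation}
where $P_*=p_*(\kappa/\gamma)/\gamma$ and $\phi$ is uniform on $[0,1)$.
In particular, $p_*$ is unique.
\end{theorem}

Appendix~\ref{app:opt} proves Theorems~\ref{thm:opt}
and~\ref{thm:rigid}. The right side of Eq.~\eqref{eq:dosbound} is linear
in $\dos$. The mean gain fixes the first moment of $\dos$, and
nonnegativity of the growth rate of the Schr\"odinger transfer matrix
bounds its logarithmic potential from below. These linear constraints
alone determine the optimum.

\paragraph{Spectral moments.}
For prescribed histories let
\[
 \mathcal M_m=\limsup_{N\to\infty}\E\frac1N\sum_i|\lambda_i+1|^m.
\]

\begin{theorem}\label{thm:moments}
For every $g>0$ and every prescribed history,
\begin{align}
 \mathcal M_2&\leq\tfrac12(g\bar d)^2, \label{eq:variance}\\
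 \mathcal M_m&\leq c_m(g^2\bar d)^{m/2}\,\E d^{m/2},\qquad m\geq4,
 \label{eq:high}
\end{align}
where $c_m=\frac2\pi\int_{-1}^1|y|^m\sqrt{1-y^2}\,\dd y$. Pulse trains
approach equality in Eq.~\eqref{eq:variance} as $q\to0$ and then
$P\to\infty$ at fixed $\gamma$. Time-independent on--off gains give
equality in Eq.~\eqref{eq:high} for every $g$ and $q$.
\end{theorem}

Time-independent on--off gains have $\mathcal M_2=\gamma^2/4$. Sparse
pulses with the same one-time law therefore nearly double the variance,
although no temporal structure can increase any moment of order at least
four. The proof is in Appendix~\ref{app:moments}.

\paragraph{Discussion.}
At fixed effective gain, the instability available to temporal memory has
an exact ceiling. Prescribed histories approach it only when each neuron
concentrates its gain in equal, equally spaced pulses, and no
synchronization between neurons is needed. Since Eq.~\eqref{eq:opt} is
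uniform over histories, it also applies to every trajectory of the
autonomous network with mean gain at most $\bar d$.

The sharpness statements have a narrower scope than the bounds. The
pulse trains are prescribed, and we do not claim that an autonomous
network generates them. Equality in Eqs.~\eqref{eq:opt}
and~\eqref{eq:variance} is shown only in the limit $q\to0$, which entails
strong coupling. The optimum for a fixed one-time law at finite coupling,
such as that of the $\tanh$ network, remains open.

\appendix
\setcounter{secnumdepth}{2}

\section{The Schr\"odinger bound}
\label{app:bound}

Write $V_T=e^TM_T$, so that $\dot V=WDV$. We use two standard facts.
First, $\norm W\leq3g$ with high probability, and $\norm W$ has Gaussian
tails uniformly in $N$. Second, for positive trace-class operators and
Lipschitz $f$ with $f(0)=0$, Lidskii's inequality gives
\begin{equation}
 |\Tr f(R)-\Tr f(R')|\leq\operatorname{Lip}(f)\norm{R-R'}_1.
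 \label{eq:lidskii}
\end{equation}
The function $\psi$ is nondecreasing and $\frac14$-Lipschitz.

\subsection{Discretization and contour determinant}
We start with a fixed history and a matrix $Z$ of independent circular
complex Gaussians with $\E|Z_{ij}|^2=g^2/N$. Divide $[0,T]$ into $n$
cells of length $\delta$. Let $D^{(t)}$ be the average of $D$ over cell
$t$, and put
\[
 V^\delta=(\Id+\delta ZD^{(n-1)})\cdots(\Id+\delta ZD^{(0)}).
\]
Time indices now run over $0,\ldots,2n-1$. Let $\sd_i$ be the diagonal
matrix with entries $D^{(t)}_{ii}$ for $t<n$ and zero for $t\geq n$. Set
$G_{ts}=\delta e^{-\kappa\delta(t-s)}\mathbf 1_{t>s}$, so that
$\norm G\leq1/\kappa$. Define nonnegative vectors
$\beta_t\propto e^{-\kappa\delta t}$ and
$\zeta_t\propto\beta_t\mathbf 1_{t\geq n}$, normalized by
$\sum_{t<n}\beta_t^2=1/\bar d$ and $|\zeta|^2=\bar d$. Then
$|\beta|^2\leq2/\bar d$ and $\zeta^\dagger\beta=e^{-\kappa T}$.

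The block matrix $L_{ij}=\delta_{ij}\Id-Z_{ij}G\sd_j$ is triangular in
time and has determinant one. The solution of $Ly=u_0\otimes\beta$ is
$y_t=\beta_tu_t$, where $u_t$ follows the discrete dynamics and equals
$V^\delta u_0$ for $t\geq n$. Suppressing the identity on sites, we get
$\zeta^\dagger L^{-1}\beta=e^{-\kappa T}V^\delta$. A Schur complement
gives a variant of the closed contour of Ref.~\cite{WangDai}:
\begin{equation}
 \mathcal Z:=\det(\Id+e^{-2\kappa T}V^{\delta\dagger}V^\delta)
 =\det\begin{pmatrix}L&\beta\beta^\dagger\\
 -\zeta\zeta^\dagger&L^\dagger\end{pmatrix}. \label{eq:contour}
\end{equation}

\subsection{Exact Gaussian average}
The next step is the duality for characteristic polynomials
\cite{FK,Grela}. Write Eq.~\eqref{eq:contour} as a Berezin integral over
vectors $\bar a_i,a_i,\bar b_i,b_i$ indexed by time. The exponent depends
on $Z$ through
\[
 -\sum_{ij}\big(Z_{ij}\,\bar a_iG\sd_ja_j
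 +\bar Z_{ij}\,\bar b_j\sd_jG^\dagger b_i\big).
\]
Averaging its exponential and reordering the anticommuting factors gives
$\exp[-(g^2/N)\sum_{st}X_{st}Y_{st}]$, where
\[
 X_{st}=\sum_i(\bar a_iG)_s(b_i)_t,\quad
 Y_{st}=\sum_j(\bar b_j\sd_jG^\dagger)_t(\sd_ja_j)_s.
\]
This equals $\E\exp\sum_{st}(Q_{st}X_{st}-\bar Q_{st}Y_{st})$ for a
$2n\times2n$ matrix $Q$ with independent entries distributed as those of
$Z$. The Berezin integral now factorizes over sites:
\begin{equation}
 \E\mathcal Z=\E\prod_i\det\big[\Id+(\beta\beta^\dagger+GQ)
 (\zeta\zeta^\dagger+\sd_iG^\dagger Q^\dagger\sd_i)\big].
 \label{eq:duality}
\end{equation}

\subsection{Single-site estimate}
Put $\tilde\sd_i=\sd_i+\zeta\zeta^\dagger$. Since $\sd_i\zeta=0$, we have
$\tilde\sd_i\preceq\Id$ and $\sum_i\tilde\sd_i\preceq N\bar d\,\Id$.
The $i$th factor of Eq.~\eqref{eq:duality} equals $\det(\Id+K_1K_2)$,
with
\begin{align*}
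 K_1&=\tilde\sd_i^{1/2}(\beta\beta^\dagger+GQ)\tilde\sd_i^{1/2},\\
 K_2&=\zeta\zeta^\dagger/\bar d+\sd_i^{1/2}G^\dagger Q^\dagger\sd_i^{1/2}.
\end{align*}
Let $\Delta(K)=\det(\Id+KK^\dagger)^{1/2}$ be the volume spanned by the
rows of $[\Id,K]$. We need three inequalities.

(i) The Cauchy--Binet and Cauchy--Schwarz inequalities give
$|\det(\Id+K_1K_2)|\leq\Delta(K_1)\Delta(K_2)$.

(ii) If $H$ has rank one, then $\Delta(K+H)\leq(1+\norm H)\Delta(K)$.
Indeed, $[\Id,K+H]$ is $[\Id,K]$ times a shear with only one singular
value above one, and that value is at most $1+\norm H$.

(iii) For $c>0$ the water-filling bound of information theory holds:
\[
 2\log\Delta(BY)\leq\Tr\psi(cB^\dagger B)+\norm Y_{\rm F}^2/c.
\]
To see this, apply Hadamard's inequality in an eigenbasis of
$B^\dagger B$ and use $\psi(r)=\max_{y\geq0}[\log(1+ry)-y]$.

Remove the rank-one terms of $K_1$ and $K_2$ by (ii), at a total cost of
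a factor at most $6/\bar d$. Apply (iii) with $Y=Q\tilde\sd_i^{1/2}$ and
with $Y=Q^\dagger\sd_i^{1/2}$. In both cases
$\sum_i\norm Y_{\rm F}^2\leq N\bar d\norm Q_{\rm F}^2$. The product in
Eq.~\eqref{eq:duality} therefore has modulus at most
$\exp(N\Psi+N\bar d\norm Q_{\rm F}^2/c)$, where
\[
 \Psi=\log\frac6{\bar d}+\frac1{2N}\sum_i
 \Tr\big[\psi(cG^\dagger\tilde\sd_iG)+\psi(cG\sd_iG^\dagger)\big].
\]
For $c>g^2\bar d$, integration over $Q$ and Jensen's inequality yield
\begin{equation}
 \frac1N\E\log\mathcal Z\leq\Psi
 -\frac{4n^2}N\log(1-g^2\bar d/c). \label{eq:mean}
\end{equation}

\subsection{Real connectivity, uniformity, and continuous time}
Keep $T,n,c$ fixed. Let $f(W,D)$ be $N^{-1}\log\mathcal Z$, evaluated at
the Frobenius projection of $W$ onto the convex set
$\{\norm W\leq3g\}$.

By Wick's formula, the expected normalized trace of a fixed word in
$W,W^\dagger,D^{(t)}$ differs by $O(1/N)$ from that with $Z$, uniformly
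in $D$. The leading terms are in both cases the planar pairings of the
matrix with its adjoint. Polynomial approximation of the logarithm then
gives $\E f(W,D)=\E f(Z,D)+o(1)$. As $\mathcal Z\geq1$,
Eq.~\eqref{eq:mean} implies $\E f(W,D)\leq\Psi+o(1)$ uniformly in $D$.

By Eq.~\eqref{eq:lidskii} and
$\norm{\cdot}_1\leq\sqrt N\norm{\cdot}_{\rm F}$, the function $f$ is
$O(1/N)$-Lipschitz in $\xi$. A deviation $\epsilon$ from its mean
therefore has probability at most $2e^{-c'\epsilon^2N^2}$. Both $f$ and
$\Psi$ are $O(1)$-Lipschitz in the $Nn$ cell averages, for the supremum
norm. The admissible cell averages have an $\epsilon$-net of size
$e^{O(N)}$. A union bound shows that, for any $\epsilon>0$, with high
probability $f\leq\Psi+\epsilon$ for all admissible histories.

It remains to choose $n$ and $c$. On $\{\norm W\leq3g\}$ we have
$\norm{V_T-V^\delta}=O(\delta)$, uniformly in $N$ and $D$. Replacing
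$\tilde\sd_i$ by $\sd_i$ changes $\Psi$ by at most $c/\kappa^2$.
Identify vectors with step functions on $[0,2T]$, and extend $d_i$ by
zero. Then $G$ converges in Hilbert--Schmidt norm to the compression
$G_0$ of $(\kappa+\partial_t)^{-1}$ to that interval. Hence
$G^\dagger\sd_iG=G^\dagger d_iG\to G_0^\dagger d_iG_0$ in trace norm,
uniformly in $d_i$. The limit has the same nonzero eigenvalues as
\[
 d_i^{1/2}G_0G_0^\dagger d_i^{1/2}\preceq R_T[d_i].
\]
The same holds with $G$ and $G^\dagger$ exchanged. Take $n$ large and $c$
close to $g^2\bar d$, depending on $T$ but not on $N$, and divide by
$2T$. This proves Eq.~\eqref{eq:window} with
$C=1+\log(6/\bar d)+g^2/\kappa^2$.

\subsection{Long times and the density of states}
\label{app:dos}
The quantity
\begin{equation}
 \max_{0\leq k\leq N}\big(\log\norm{\wedge^kV_T}-k\kappa T\big)
 \label{eq:subadd}
\end{equation}
is subadditive under concatenation of time windows. It lies between
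$NTF_{N,T}-\frac N2\log2$ and $NTF_{N,T}$. For prescribed histories, the
ergodic theorem thus gives $\E F_N\leq\E F_{N,T}$ for every $T$.

Multiply $D(t)$ by $\min\{1,N\bar d/\Tr D(t)\}$. By the law of large
numbers, the integral over $[0,T]$ of the norm of this change tends to
zero in probability, and so does the change in $F_{N,T}$. The potentials
only decrease, and $F_{N,T}\leq\norm W+1/T$ is uniformly integrable.
Equation~\eqref{eq:window} gives
\begin{equation}
 \overline F(\mu)\leq\frac1{2T}\E\Tr\psi(R_T[g^2\bar d\,d])+\frac CT.
 \label{eq:finiteT}
\end{equation}

For later use we define $\dos$ for any stationary random measure $U$ of
finite intensity. Let $R_T$ be the operator with kernel
$e^{-\kappa|t-s|}/(2\kappa)$ on $L^2([0,T),U)$. Splitting the interval
deletes two off-diagonal blocks of rank one, which changes
$\mathcal N_T(r)$ by at most one. Therefore $\dos$ exists, and
\begin{equation}
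 |\E\mathcal N_T(r)/T-\dos(r,\infty)|\leq1/T,\qquad r>0.
 \label{eq:rate}
\end{equation}
For bounded potentials, $\norm{R_T}\leq\norm U_\infty/\kappa^2$. Then
$T^{-1}\E\Tr f(R_T)\to\int f\,\dd\dos$ for every Lipschitz $f$ with
$f(0)=0$. Letting $T\to\infty$ in Eq.~\eqref{eq:finiteT} completes the
proof of Theorem~\ref{thm:bound}.

\section{Spectrum of the pulse train}
\label{app:pulse}

Put $x=\kappa P$, $p=\gamma P$, $z=e^{x+\ii\theta}$, and
\[
 r_\theta=\frac{p^2\sinh x}{2x(\cosh x-\cos\theta)},\quad
 f(\theta)=\frac1N\log\left|\frac{\det(z-V_P)}{(z-1)^N}\right|.
\]
Constants $C$ in this appendix depend only on $x$ and $p$. Floquet theory
and Jensen's formula give
\begin{equation}
 PF_N(\mu)=\int_0^{2\pi}f(\theta)\,\frac{\dd\theta}{2\pi}.
 \label{eq:jensen}
\end{equation}
We show that $f(\theta)\to\frac12\psi(r_\theta)$ in probability, as
$N\to\infty$ and then $q\to0$.

\subsection{Reduction to the pulses}
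For Hilbert--Schmidt $K$ with $\Id-K$ invertible and finite-rank $H$, the
modified Fredholm determinant obeys \cite{GM}
\begin{multline}
 \dettwo(\Id-K-H)\\
 =\dettwo(\Id-K)\det[\Id-(\Id-K)^{-1}H]\,e^{\Tr H}. \label{eq:det2}
\end{multline}
Let $\Gamma(y)=z^{\lceil y\rceil}/(z-1)$. On $[0,P]$, the kernel
$\Gamma((t-s)/P)WD(s)$ is the sum of the Volterra kernel
$\mathbf 1_{t>s}WD(s)$ and the finite-rank kernel $WD(s)/(z-1)$. The
first has modified determinant one, and the second has trace zero. By
Eq.~\eqref{eq:det2}, the modified determinant of the sum is
$\det[\Id-(V_P-\Id)/(z-1)]$, whose modulus is $e^{Nf(\theta)}$.

Extend functions by $u(t+P)=zu(t)$. The operator reads $u_j$ only on one
pulse of neuron $j$, so restriction to the pulses preserves its nonzero
eigenvalues with multiplicities. Equip $[0,1)$ with the probability
measure $\omega(\dd\tau)=qh(\tau)\dd\tau/\bar d$. Then
$Nf=\log|\dettwo(\Id-K)|$, where $K$ acts on
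$\mathbb C^N\otimes L^2(\omega)$ with kernel
\[
 K_{ij}(\tau,\tau')=\frac{p\,\xi_{ij}}{\sqrt N}
 \Gamma\big(\phi_i-\phi_j+q(\tau-\tau')\big),\quad i\neq j.
\]

Call $(i,j)$ \emph{near} if the phases are within circular distance $q$.
With high probability each index has at most $3qN$ near partners,
counting itself. We condition on such phases. Define
\[
 X_{ij}=pN^{-1/2}\xi_{ij}\Gamma(\phi_i-\phi_j),\qquad X_{ii}=0,
\]
and let $X'$ be $X$ with its near entries set to zero. For the other
pairs $K_{ij}$ is constant. Hence $K=K^{\rm n}+X'\otimes\Pi$, where $\Pi$
projects onto constants and $K^{\rm n}$ contains the near entries.

A matrix with independent centered Gaussian entries has expected squared
norm at most a constant times the sum of two terms: its largest row or
column sum of variances, and $\log N$ times its largest variance
\cite{BvH}. For large $N$, both $\E\norm{X-X'}^2$ and $\E\varrho^2$ are
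therefore at most $Cq$, where
\[
 \varrho^2=\iint\norm{K^{\rm n}(\tau,\tau')}^2
 \omega(\dd\tau)\omega(\dd\tau').
\]
We have $\norm{K^{\rm n}}\leq\varrho$ and
$\norm{K^{\rm n}}_{\rm F}^2\leq N\varrho^2$. For $\varrho\leq1/4$, it
follows that $|\log|\dettwo(\Id-K^{\rm n})||\leq N\varrho^2$. Also, the
compression $Y$ of $(\Id-K^{\rm n})^{-1}$ to constants satisfies
$\norm{Y-\Id}\leq2\varrho$. Equation~\eqref{eq:det2} now gives
\begin{equation}
 f=\frac1N\log|\det B_1|+O(\varrho),\qquad B_1=Y^{-1}-X'.
 \label{eq:B1}
\end{equation}
The matrices $Y$ and $X'$ are independent. With $B_0=\Id-X$, the norm
$\norm{B_1-B_0}$ tends to zero in probability in our order of limits.

\subsection{Second moment}
Order the sites by phase. The variances of $X$ below and above the
diagonal are $\varsigma_+/N$ and $\varsigma_-/N$, with
$\varsigma_-=p^2/|z-1|^2$ and $\varsigma_+=|z|^2\varsigma_-$. Distinct
permutations contribute orthogonal monomials to $\det B_0$, so
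\[
 \E|\det B_0|^2=\sum_k\binom NkN^{-k}\mathcal D_k.
\]
Here $\mathcal D_k$ counts derangements of $k$ points, with a weight
$\varsigma_+$ for each point moved down and $\varsigma_-$ for each point
moved up. Its generating function is \cite{Brenti}
\[
 \sum_k\mathcal D_k\frac{t^k}{k!}=\frac{\varsigma_+-\varsigma_-}
 {\varsigma_+e^{\varsigma_-t}-\varsigma_-e^{\varsigma_+t}}.
\]
The unique pole nearest the origin is simple and lies at
$\log(\varsigma_+/\varsigma_-)/(\varsigma_+-\varsigma_-)=1/r_\theta$.
Thus $\mathcal D_k/(k!\,r_\theta^k)$ has a positive limit. By Stirling's
formula, $N^{-1}\log\E|\det B_0|^2$ converges to
\begin{equation}
 \max_{0\leq y\leq1}[y\log r_\theta-y-(1-y)\log(1-y)]=\psi(r_\theta).
 \label{eq:second}
\end{equation}
This agrees with the free limit in Ref.~\cite{BYZ}.

\subsection{Small singular values}
\begin{lemma}\label{lem:small}
Let $12q\leq\alpha<1/2$ and $k=\lceil\alpha N\rceil$. Let $B$ be a
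deterministic matrix minus $X$ or minus $X'$. With probability at least
$1-2^{-k}$, the product of the $k$ smallest singular values of $B$ is at
least $\eta^k$, where $\eta=(\alpha/C)^6$.
\end{lemma}

\begin{proof}
Take a $k\times k$ submatrix $\Xi$ of $X$ or $X'$, a deterministic
$\Sigma$, and $\mathcal P=\det(\Sigma-\Xi)$. Each row and column of $\Xi$
has at most $k/4$ zeros. By Hall's theorem its support contains at least
$k/4$ disjoint perfect matchings. A doubly stochastic matrix has
permanent at least $k!/k^k$ \cite{Egorychev}, so the support contains at
least $4^{-k}k!$ perfect matchings. The monomials of top degree then give
$\E|\mathcal P|^2\geq k!/(CN)^k$.

We expose the columns one at a time, as in Ref.~\cite{Barvinok}. Let
$\mathcal P_j$ be the conditional expectation of $|\mathcal P|^2$ given
the first $j$ columns. It is a nonnegative polynomial of degree at most
two in the Gaussians of column $j$. Such a polynomial falls below
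$\epsilon$ times its mean with probability at most $C\sqrt\epsilon$
\cite{CW}. Hence
$\E\mathcal P_j^{-1/4}\leq C\,\E\mathcal P_{j-1}^{-1/4}$, and
\[
 \E|\mathcal P|^{-1/2}\leq C^k(N^k/k!)^{1/4}.
\]

The same argument with $k=N$ shows that $B$ is invertible almost surely.
Each $k\times k$ minor of $B^{-1}$ is either zero or the reciprocal of
the determinant of a Schur complement. That complement has the form
$\Sigma-\Xi$ with $\Sigma$ independent of $\Xi$. Summing over minors,
\[
 \E\norm{\wedge^kB^{-1}}^{1/2}
 \leq\binom Nk^2C^k(N^k/k!)^{1/4}\leq(C/\alpha)^{3k}.
\]
Markov's inequality finishes the proof.
\end{proof}

\subsection{Completion of the proof}
Fix a small $\alpha$ and put
\[
 \mathcal L=\frac1{2N}\log\det(B_0^\dagger B_0+\eta^4\Id).
\]
Lemma~\ref{lem:small} applies to $B_0$ and, conditionally on $Y$, to
$B_1$. We may also assume $\norm{B_0}\leq C$ and
$\norm{B_1-B_0}\leq\eta^2$. For either matrix $B$, the singular value
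$s_i(B)$ is then within $2\eta^2$ of $(s_i(B_0)^2+\eta^4)^{1/2}$. The
$N-k$ largest singular values of $B$ are at least $\eta$, so for them the
logarithms differ by at most $4\eta$. For the remaining $k$, both sums of
logarithms lie between $2k\log\eta$ and $k\log C$. Consequently
\begin{equation}
 \Big|\frac1N\log|\det B_j|-\mathcal L\Big|
 \leq C\alpha\log\frac1\alpha,\qquad j=0,1. \label{eq:compare}
\end{equation}

As in Ref.~\cite{FRZ}, we use concentration of the regularized
determinant. The function $N\mathcal L$ is $C\eta^{-2}$-Lipschitz in
$\xi$. With high probability, therefore,
\[
 2N\mathcal L\geq\log\E e^{2N\mathcal L}-o(N)
 \geq\log\E|\det B_0|^2-o(N).
\]
Conversely, Markov's inequality gives
$\log|\det B_0|^2\leq\log\E|\det B_0|^2+o(N)$. By Eqs.~\eqref{eq:second}
and~\eqref{eq:compare}, $N^{-1}\log|\det B_1|$ is within
$C\alpha\log(1/\alpha)$ of $\frac12\psi(r_\theta)$. Since $\alpha$ is
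arbitrary, Eq.~\eqref{eq:B1} gives the claimed convergence of
$f(\theta)$.

To integrate over $\theta$, note that
\[
 f\leq\norm K_{\rm F}^2/(2N)\leq CN^{-2}\textstyle\sum_{i\neq j}\xi_{ij}^2,
\]
and that the angular mean of $f$ is nonnegative. For every complex $w$,
the Fourier series of $\log|e^{\ii\theta}-w|$ shows that its angular
variance is at most $\pi^2/12$. Thus $f$ is bounded in $L^2$ jointly over
$\theta$ and the randomness, uniformly in $N$ and $q$. The convergence
holds in $L^1$, and Eq.~\eqref{eq:jensen} proves
Theorem~\ref{thm:pulse}.

\section{Optimality and uniqueness}
\label{app:opt}

\subsection{A constraint on the density of states}
Let $\rho$ be a positive measure of mass $|\rho|$ whose density is
H\"older continuous and compactly supported in $(0,\infty)$. The function
\[
 L_\rho(r)=\int\log|1-Er|\,\rho(\dd E)
\]
is Lipschitz on $[0,\infty)$ and vanishes at zero. The next lemma is a
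finite-interval form of the positivity in the Thouless formula
\cite{Thouless}.

\begin{lemma}\label{lem:thouless}
For $T\geq1$ and bounded $U\geq0$,
\[
 \Tr L_\rho(R_T[U])\geq-\kappa T|\rho|-C,
\]
where $C$ depends only on $\rho$, $\kappa$, and a bound for $U$.
\end{lemma}

\begin{proof}
Let $R^\theta$ be the analogue of $R_T$ with boundary condition
$y(t+T)=e^{\ii\theta}y(t)$. Its Green function is
$(2\kappa)^{-1}\sum_je^{\ii j\theta}e^{-\kappa|t-s-jT|}$. The terms with
$j\neq0$ have rank one, and their trace norms sum to at most $C$. By
Eq.~\eqref{eq:lidskii} it suffices to bound the $\theta$ average of
$\Tr L_\rho(R^\theta)$.

Let $\mathcal T(E)$ be the trace of the transfer matrix of
$-y''+\kappa^2y=EUy$ over $[0,T]$. Hill's formula \cite{GM} states that
\[
 \det(\Id-ER^\theta)
 =\frac{\mathcal T(E)-2\cos\theta}{2\cosh\kappa T-2\cos\theta}.
\]
For $|w|\geq1$, the $\theta$ average of $\log|w+w^{-1}-2\cos\theta|$ is
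$\log|w|\geq0$. The average of $\log|\det(\Id-ER^\theta)|$ is therefore
at least $-\kappa T$. Now integrate against $\rho$. The exchanges are
justified by $Er-\log|1-Er|\geq0$ and Tonelli's theorem.
\end{proof}

\subsection{The dual certificate}
Denote the left side of Eq.~\eqref{eq:root} by $H_0(u)$. On $(0,1/3]$,
\[
 H_0'(u)=1/u-2-2x/\sinh2x>0.
\]
Since $Sx\leq x(\coth x-1)\leq1$, we have $H_0(e^{-3})<0$. With
$t=\tanh x$, the bounds $x\geq t$ and $\log(1+t)\geq t\log2$ give
\begin{align*}
 H_0(1/3)&\geq2-\log6-(1-\log2)t+t^2/3\\
 &\geq2-\log6-\tfrac34(1-\log2)^2>0.
\end{align*}
So the root is unique, lies in $(e^{-3},1/3)$, and is continuous in $x$.
In particular, $\sqrt{xv/2}$ takes every positive value. Put
\[
 w_-=v\tanh(x/2),\qquad w_+=v\coth(x/2).
\]
These numbers have arithmetic mean $u$ and geometric mean $v$, and
$w_+<2u<1-u$.

\begin{lemma}\label{lem:cert}
The positive measure
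\[
 \sigma(\dd E)=\frac{(1-u-E)\sqrt{(E-w_-)(w_+-E)}}{\pi E^2}\,\dd E
\]
on $[w_-,w_+]$ has mass $S$. For every $r>0$,
\begin{equation}
 \psi(r)\leq J(r):=Ar-L_\sigma(r), \label{eq:cert}
\end{equation}
with equality exactly when $1/r\in[w_-,w_+]$. For $\kappa=\sqrt{xv/2}$
and $p=\sqrt{2x/v}$,
\begin{equation}
 \Phi_p(\kappa)=A/(4\kappa)+S\kappa/2. \label{eq:tight}
\end{equation}
\end{lemma}

\begin{proof}
Let $y(w)=\sqrt{(w-w_-)(w-w_+)}$, cut along $[w_-,w_+]$, with
$y=w-u+O(1/w)$ at infinity. Near zero, $y=-v+uw/v+O(w^2)$. By
Eq.~\eqref{eq:AS}, the function
\[
 -1+\frac{1+S}w-\frac A{w^2}-\frac{(1-u-w)y(w)}{w^2}
\]
is regular at zero and equals $S/w+O(w^{-2})$ at infinity. Its jump
identifies it as $\int\sigma(\dd E)/(w-E)$. Hence $|\sigma|=S$, and
$H(w)=J(1/w)-(w-1-\log w)$ has derivative
\[
 H'(w)=(1-u-w)\operatorname{Re}y(w)/w^2,\qquad w>0.
\]

In particular, $H$ is constant on $[w_-,w_+]$. To find the constant,
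average over uniform $\theta$ with
\begin{equation}
 w_\theta=v(\cosh x-\cos\theta)/\sinh x. \label{eq:arcsine}
\end{equation}
The averages of $w_\theta$, $1/w_\theta$, and $\log w_\theta$ are $u$,
$1/v$, and $\log[(u+v)/2]$. For $E\in[w_-,w_+]$, the average of
$\log|1-E/w_\theta|$ is $-x$. So $J(1/w_\theta)$ averages to $A/v+Sx$,
and the constant is $H_0(u)=0$.

On $(0,w_-)$ we have $H'<0$, so $H>0$. For $w\geq1$, all the factors
$|1-E/w|$ are at most one, so $J(1/w)\geq A/w>0=\psi(1/w)$. In
particular $H(1)>0$. On $(w_+,1]$ the function $H$ first increases and
then decreases, so it is positive there too. This proves
Eq.~\eqref{eq:cert} and its equality case.

Finally, $x=p\kappa$ and $v=2\kappa/p$. The argument of $\psi$ in
Eq.~\eqref{eq:Phi} is then $1/w_\theta$, and
$\Phi_p(\kappa)=(A/v+Sx)/(2p)$. This is Eq.~\eqref{eq:tight}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}
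Choose $x$ with $\sqrt{xv/2}=\kappa/\gamma$, and let $p=\sqrt{2x/v}$.
We may combine this certificate with Eq.~\eqref{eq:window} and
Lemma~\ref{lem:thouless} at any parameters $\bar d'$ and $\kappa'$.
Using $\Tr R_{T_0}[U]=(2\kappa')^{-1}\int_0^{T_0}U$, we find for
$T_0\geq1$ that, with high probability,
\begin{equation}
 F_{N,T_0}(\kappa'-1)\leq\frac{A(g\bar d')^2}{4\kappa'}
 +\frac{S\kappa'}2+\frac C{T_0} \label{eq:linear}
\end{equation}
for all histories with $N^{-1}\Tr D(t)\leq\bar d'$ at all times. The
constant $C$ does not depend on $T_0$.

A time change reduces the theorem to this case. Let
$b(t)=N^{-1}\Tr D(t)$ and $\eta\in(0,1)$. In the time
$\tau(t)=\int_0^t(1+b/\eta)$, the same propagator $V$ is generated by the
gains $d_i/(1+b/\eta)$. They lie in $[0,1]$ and have population mean at
most $\eta$. For all large $T$ we have $\tau(T)\leq\Lambda T$, where
$\Lambda=2+\bar d/\eta$. Extend the new gains by zero beyond $\tau(T)$,
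and cover $[0,\Lambda T]$ by windows of length $T_0$. Apply
Eq.~\eqref{eq:linear} to each window, with $\bar d'=\eta$ and
$\kappa'=\kappa/\Lambda$. Subadditivity of Eq.~\eqref{eq:subadd} gives
\[
 F_N(\mu)\leq\frac{Ag^2(\bar d+2\eta)^2}{4\kappa}+\frac{S\kappa}2
 +\frac{C\Lambda}{T_0}.
\]
Take $\eta$ small and then $T_0$ large. By Eq.~\eqref{eq:tight}, the
right side is at most $\gamma\Phi_p(\kappa/\gamma)+\epsilon$.

This bound applies to pulse trains of every period.
Theorem~\ref{thm:pulse} therefore shows that $p$ maximizes
$\Phi_p(\kappa/\gamma)$. Theorem~\ref{thm:opt} and Eq.~\eqref{eq:param}
follow.

\subsection{Proof of Theorem~\ref{thm:rigid}}
Rescale time in $\dot V=WDV$ so that $\gamma=1$. Choose $x$ and $p$ as
above. The potentials $U_k=d^{(k)}/\bar d_k$ have mean one. Let $\dos_k$
be their densities of states, so that $\int r\,\dd\dos_k=1/(2\kappa)$.

\emph{The limiting density of states.}
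Equation~\eqref{eq:dosbound} and Lemmas~\ref{lem:thouless}
and~\ref{lem:cert} give
\[
 2\overline F{}^{(k)}(\mu)\leq\int\psi\,\dd\dos_k\leq\int J\,\dd\dos_k
 \leq\frac A{2\kappa}+S\kappa=2\Phi_*(\kappa).
\]
By hypothesis all the gaps tend to zero. The continuous function
$(J-\psi)(r)/r$ vanishes only on $[1/w_+,1/w_-]$ and has positive limits
at zero and infinity. The measures $r\,\dos_k(\dd r)$ are thus tight, and
each limit point $r\,\dos(\dd r)$ is supported on that interval.

Since $L_\rho(r)/r$ is bounded and continuous,
Lemma~\ref{lem:thouless} passes to the limit. It shows that
$\ell(E)=\kappa+\int\log|1-Er|\,\dd\dos$ is nonnegative almost
everywhere. The vanishing of the last gap gives $\int\ell\,\dd\sigma=0$.
So, in the variable $w=1/r$, the logarithmic potential of $\dos$ is
constant almost everywhere on $[w_-,w_+]$. The expansion
\[
 \log|2\cos\theta-2\cos\theta'|
 =-\sum_{j\geq1}\frac2j\cos j\theta\cos j\theta'
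\]
then forces $\dos$ to be a multiple of the law of $1/w_\theta$, with
$w_\theta$ as in Eq.~\eqref{eq:arcsine}. The first moment fixes its mass
to be $v/(2\kappa)=1/p$. Therefore
\begin{equation}
 \int\log r\,\dd\dos=\frac1p\log\frac{p(1-e^{-2\kappa p})}{2\kappa}.
 \label{eq:logmoment}
\end{equation}

\emph{The limiting measure is atomic.}
The random measures $U_k\,\dd t$ have intensity one, so they are tight.
Let $U$ be a limit point. It is stationary, with intensity at most one.
The nonzero eigenvalues of $R_T$ are those of
$\int_{[0,T)}\chi_t\chi_t^\dagger\,U(\dd t)$, where
$\chi_t(s)=e^{-\kappa(t-s)}\mathbf 1_{s<t}$ depends continuously on $t$
in $L^2(\mathbb R)$. They are therefore continuous under weak convergence
on the interval, whose endpoints almost surely carry no mass.

By Sturm's theorem, the $j$th Schr\"odinger eigenfunction has $j-2$ nodal
intervals $I$ inside $[0,T]$. Each satisfies Lyapunov's inequality
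$|I|\int_IU_k\geq4r$. The Cauchy--Schwarz inequality gives
\[
 \mathcal N_T(r)\leq2+\Big(\frac T{4r}\int_0^TU_k\Big)^{1/2},
\]
so the counts are uniformly integrable. Together with
Eq.~\eqref{eq:rate}, this shows that $U$ has density of states $\dos$.

Letting $r\to0$ in Eq.~\eqref{eq:rate}, the expected rank of $R_T$ is
within one of $T/p$. The kernel is strictly positive definite, so this
rank is the number of support points of $U$ in the window. Hence
$U=\sum_jb_j\delta_{t_j}$, where the $t_j$ form a stationary point
process of intensity $1/p$.

\emph{The atoms are equal and equally spaced.}
By Fischer's inequality, $\log\det(\Id+R_T/\epsilon)$ is subadditive over
windows. Equation~\eqref{eq:rate} and Fatou's lemma then give, for every
$T$,
\[
 \frac1T\E\log\det(\Id+R_T/\epsilon)\geq\int\log(1+r/\epsilon)\,\dd\dos.
\]
Add $p^{-1}\log\epsilon$ to both sides and let $\epsilon\downarrow0$.
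The expected rank is exactly $T/p$, so
$T^{-1}\E\log\det R_T\geq\int\log r\,\dd\dos$. For the exponential
kernel,
\[
 \det R_T=\prod_j\frac{b_j}{2\kappa}\prod_j(1-e^{-2\kappa l_j}),
\]
where the products run over the atoms and the gaps $l_j=t_{j+1}-t_j$
inside the window. Let $\E_0$ be the Palm expectation, that is, the
average at a typical atom. Sending $T\to\infty$ and using
Eq.~\eqref{eq:logmoment}, we obtain
\[
 \E_0\log b+\E_0\log(1-e^{-2\kappa l})
 \geq\log p+\log(1-e^{-2\kappa p}).
\]
But $\E_0b\leq p$ and $\E_0l\leq p$. Both functions are increasing and
strictly concave, so $b=l=p$ almost surely. Stationarity makes the phase
uniform, which identifies every limit point.

Any maximizing period yields an optimizing sequence by
Theorem~\ref{thm:pulse}. It must therefore equal $p$.

\section{Spectral moments}
\label{app:moments}

The negative eigenvalues $E_j$ of $-\partial_t^2-U$ on the line satisfy
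\[
 \sum_j|E_j|^s\leq\mathsf L_s\int U^{s+1/2}.
\]
Here $\mathsf L_{1/2}=1/2$ \cite{HLT}, and
$\mathsf L_s=\frac1{2\pi}\int_{-1}^1(1-y^2)^s\dd y$ for $s\geq3/2$
\cite{LT,AL}. We also have
\[
 \Tr\psi(R_T)=\int_0^1(w^{-1}-1)\,\mathcal N_T(1/w)\,\dd w.
\]
For $s=(m-1)/2$, the Birman--Schwinger principle gives
\[
 (m-1)\int_0^\infty\!\kappa^{m-2}\mathcal N_T(1/w)\,\dd\kappa
 \leq\mathsf L_s\,w^{m/2}\int_0^TU^{m/2}.
\]
Now use the identity
\[
 \frac1N\sum_i(\lambda_i+1)_+^m
 =m(m-1)\int_0^\infty\!\kappa^{m-2}F_N(\kappa-1)\,\dd\kappa.
\]
The bound $F_N\leq(\norm W-\kappa)_+$ lets us take the upper limit in $N$
under the integral. Apply Eq.~\eqref{eq:finiteT}, and Fatou's lemma as
$T\to\infty$. Since $\int_0^1(1-w)w^{m/2-1}\dd w=4/[m(m+2)]$, the
exponents above $-1$ contribute at most
\[
 \frac{2\mathsf L_s}{m+2}(g^2\bar d)^{m/2}\,\E d^{m/2}
\]
to $\mathcal M_m$. The inverse $V_T^{-1}$ is the propagator for $-W$ with
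time-reversed gains, so the exponents below $-1$ obey the same bound. The
total constant $4\mathsf L_s/(m+2)$ equals $1/2$ for $m=2$ and $c_m$ for
$m\geq4$.

For time-independent on--off gains, the nonzero eigenvalues of $WD$ are
those of the active submatrix. By the circular law, their real parts
follow the semicircle law of radius $g\sqrt q$. Hence
$\mathcal M_m=qc_m(g^2q)^{m/2}$, which is equality in
Eq.~\eqref{eq:high}.

The time reversal of a pulse train is again a pulse train. By
Theorem~\ref{thm:pulse} and Fatou's lemma,
\[
 \liminf_{q\to0}\mathcal M_2\geq4\gamma^2\int_0^\infty\Phi_p(\kappa)\,\dd\kappa,
 \qquad p=\gamma P.
\]
Substitute $\kappa=pw/2$ and let $p\to\infty$. The argument of $\psi$ in
Eq.~\eqref{eq:Phi} tends to $1/w$. By Fatou's lemma, the lower limit of
the right side is at least
\[
 \gamma^2\int_0^1(w-1-\log w)\,\dd w=\gamma^2/2.
\]
This completes the proof of Theorem~\ref{thm:moments}.

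\end{document}
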